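# Rational copycats and phase transitions in a voting model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the voting model of Hisakado and Mori when the copycat voters are Bayesian. One of two candidates is correct. A fraction $1-p$ of the voters are independent and vote correctly with probability $q>1/2$. The others have no private information. They see only the time and the current lead, and choose the candidate more likely to be correct.

For voters arriving at Poisson times, we determine the asymptotic behaviour of every equilibrium. For all $0<p<1$, almost surely only finitely many copycats are wrong, but their error probability has three phases. It is exponentially small below $p_c=1-1/(2q)$ and equals $\exp(-t^{1/3+o(1)})$ at $p_c$. Above $p_c$ it is asymptotic to $At^{-\gamma}$, where
$$\gamma=\frac{(1-p)(2q-1)}{2q(p-p_c)}.$$
The votes are super-diffusive when $\gamma<1$. Above $p_c$, the strategy used in the races that remain undecided converges weakly to a linear rule. Thus a form of proportional copying follows from rationality.

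When exactly one voter arrives at each step, we prove the same upper bounds and, for $q<1$ and fair tie-breaking, the same critical point. The exact exponent remains open in that case.

## 1 Introduction

In Keynes's picture of a market as a beauty contest, some entrants use their own judgement and others try to read the judgement of the crowd [1]. Reading the crowd can be rational, and yet it can lock a population into a wrong choice. This is an information cascade [2, 3].

Hisakado and Mori [4] described the situation by a sequential vote with independent voters and copycats. Their copycats choose a candidate with probability proportional to its votes, and the model has a transition from normal diffusion to super-diffusion. If the copycats follow the majority instead, wrong cascades survive once their fraction exceeds $p_c=1-1/(2q)$ [5]. Intermediate responses show both kinds of transition [6]. The proportional rule also arises as a max-min strategy when popular choices pay less [7].

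The reason given for copying in [4] is that it is a rational choice, but the response of the copycats is prescribed. What happens if they really are rational? They then know that most of the votes on display may be copies, and they interpret the tally accordingly. Their strategy depends on the distribution of the votes, which in turn depends on their strategy.

Rational learning is well understood when the order of past actions is visible [8]. Its speed has been studied in [9, 10], and Peres, Rácz, Sly and Stuhl [11] found the optimal rate attainable by inserting independent agents. Much less is known when only a tally is visible. The closest work is that of Callander and Hörner [12], who introduced rational, differently informed agents who see only the counts. They showed that it can be optimal to follow the minority, so one cannot assume that an equilibrium is monotone. Other papers treat the observation of only one of the two actions [13, 14], Gaussian models with continuous actions [15], and naive agents who see the counts [16].

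For infallible independents, $q=1$, learning from the counts follows from the usual imitation argument [17]. A rational copycat does at least as well as one who copies a random predecessor, and this gives an error $O(t^{-(1-p)})$. For $q<1$ the argument gives only accuracy $q$. To our knowledge, neither learning for $q<1$ and all $p<1$, nor the true rate, was known.

In this paper we solve the problem for voters who arrive at Poisson times and see the time and the lead. Rationality removes the wrong cascades, but the critical point $p_c$ remains. There the decay of the error changes from exponential to a power law, whose exponent we compute. A second transition, to super-diffusion, occurs at $p_s=1-1/(4q-1)$. Above $p_c$, in the undecided races, rational copycats behave on average like the proportional copycats of [4] after an equal number of votes has been deducted from both candidates.

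We never compute the equilibrium. We use a quantity that is monotone along every equilibrium. The method is modelled on entropies for systems of conservation laws [18], and Appendix C borrows the idea of pairing two balance laws from compensated compactness [19]. No result from those theories is needed.

Section 2 defines the model. Section 3 derives the exact inequalities, and Section 4 obtains the phases and the limiting strategy from them. Section 5 treats one voter per time step, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Model

There are two candidates, $C_0$ and $C_1$, each correct with probability $1/2$. We write $\sigma=+1$ if $C_1$ is correct and $\sigma=-1$ otherwise. Voters arrive as a Poisson process of rate one. At time $t$ the candidates have $c_0(t)$ and $c_1(t)$ votes, starting from zero. We set
$$\Delta_t=c_1(t)-c_0(t),\qquad Y_t=\sigma\Delta_t,$$
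so that $Y_t$ is the lead of the correct candidate.

Each voter is a copycat with probability $p$ and independent with probability $1-p$. An independent votes correctly with probability $q$, independently of everything else. A copycat sees only $t$ and $\Delta_t$. If $\Delta_t=k$, she votes for $C_1$ with probability $(1+d_k(t))/2$, where $d_k(t)\in[-1,1]$ is measurable in $t$.

Throughout, $0<p<1$ and $1/2<q\le1$. We put
$$b=(1-p)(2q-1),\qquad a=p-b=2q(p-p_c),\qquad v=p+b\le 1 .$$
The drift of $Y_t$ is $v$ when the copycats are right and $-a$ when they are wrong.

Let $\mu_k(t)=\mathbb P(\sigma=1,\Delta_t=k)$ and $\nu_k(t)=\mathbb P(\sigma=-1,\Delta_t=k)$. The master equations are
$$
\begin{aligned}
\dot\mu_k&=\tfrac12(1+pd_{k-1}+b)\mu_{k-1}+\tfrac12(1-pd_{k+1}-b)\mu_{k+1}-\mu_k,\\
\dot\nu_k&=\tfrac12(1+pd_{k-1}-b)\nu_{k-1}+\tfrac12(1-pd_{k+1}+b)\nu_{k+1}-\nu_k.
\end{aligned}\tag{1}
$$
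Write $w_k=\mu_k-\nu_k$ and $m_k=\min(\mu_k,\nu_k)$. The strategy $d$ is an *equilibrium* if each copycat maximizes her probability of being correct, that is,
$$d_k(t)\,w_k(t)=|w_k(t)|\quad\text{for all }k,t.\tag{2}$$
An equilibrium exists (Appendix A). We fix an arbitrary one. The error probability of a copycat at time $t$ is then
$$E(t)=\sum_k m_k(t).$$
Below, $K$ is a positive constant that does not depend on $t$ or $k$ and may change from line to line.

We record two elementary estimates. Every vote is correct with conditional probability at least $(1-p)q=(1-a)/2$. Hence $Y_t$ dominates a rate-one walk with drift $-a$, and Chernoff's bound gives
$$\mathbb P(Y_t\le -at-y)\le e^{ts^2-sy}\qquad(0\le s\le1,\ y\in\mathbb R).\tag{3}$$
We also have $m_k\le\mathbb P(Y_t=-|k|)$. Taking $s=1$ and $s=b/2$, we obtain
$$m_k\le e^{2t-|k|}\ \text{ for all }k,\qquad m_k\le Ke^{-|k|/K}\ \text{ for }|k|\ge pt-1.\tag{4}$$

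Next let $N_t$ be the number of wrong copycat votes up to time $t$. Then
$$Y_t=Y_t^*-2N_t,\qquad \mathbb E N_t=p\int_0^tE(s)\,ds,\tag{5}$$
where $Y^*$ is obtained by making every copycat vote correct. It is a walk with independent increments and drift $v$.

**Lemma 1.** *For $t\ge1$,*
$$\mathbb P(Y_s\le ps\text{ for some }s\in[t,2t])\le K\sup_{s\ge bt/16}E(s)+Ke^{-t/K}.$$

*Proof.* Outside an event of exponentially small probability, $Y_s^*\ge(v-b/4)s$ for all $s\ge t$, and at most $bt/8$ voters arrive before time $bt/16$. Since $p=v-b$, the event in question then forces $N_{2t}-N_{bt/16}\ge bt/4$. Apply Markov's inequality and (5). ∎

## 3 Exact inequalities

### 3.1 A monotone quantity

The functions $m_k$ are Lipschitz, and $\dot w_k=0$ almost everywhere on $\{w_k=0\}$. Therefore (2) gives, for almost every $t$,
$$\dot m_k=\tfrac12(1-d_k)\dot\mu_k+\tfrac12(1+d_k)\dot\nu_k .$$
We insert (1) and use $\mu_j,\nu_j\ge m_j$. This yields
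$$\dot m_k\ge\sum_{j=k\pm1}R_{jk}m_j-m_k,\qquad R_{j,j\pm1}=\tfrac12\{1\pm(pd_j-bd_{j\pm1})\}.\tag{6}$$
The coefficients lie in $[(1-v)/2,(1+v)/2]$ and satisfy
$$\sum_{j=k\pm1}R_{kj}=1-\tfrac b2(d_{k+1}-d_{k-1}),\qquad \sum_{j=k\pm1}R_{jk}=1-\tfrac p2(d_{k+1}-d_{k-1}).\tag{7}$$
The unknown strategy enters both sums through the same difference. We can eliminate it by taking a suitable power of $m_k$. For $0<\theta<1$ put
$$\eta_k=m_k^\theta,\qquad H_\theta=\sum_k\eta_k,\qquad \Psi(y,x)=\theta x^{\theta-1}y+(1-\theta)x^\theta-y^\theta .$$
By concavity, $\Psi(y,x)\ge0$ for $x>0$ and $y\ge0$.

**Proposition 2.** *If $p>p_c$ and $\theta=a/p$, then $H_\theta(t)$ is nondecreasing.*

*Proof.* By (6), $e^tm_k$ is nondecreasing. So $m_k$ vanishes at most on an initial interval, and $\eta_k$ is locally absolutely continuous. Define $D_k$ by
$$\dot\eta_k=\sum_{j=k\pm1}(R_{jk}\eta_j-R_{kj}\eta_k)+D_k.\tag{8}$$
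Where $m_k>0$, (6) gives
$$\dot\eta_k\ge\sum_{j}R_{jk}\{\eta_j-(1-\theta)\eta_k+\Psi(m_j,m_k)\}-\theta\eta_k .$$
Since $(1-\theta)p=b$, (7) shows that $\sum_jR_{kj}=\theta+(1-\theta)\sum_jR_{jk}$. Hence
$$D_k\ge\sum_{j=k\pm1}R_{jk}\Psi(m_j,m_k)\ge0.\tag{9}$$
Almost everywhere on $\{m_k=0\}$, (6) forces $R_{jk}m_j=0$, so $D_k=0$ there. We integrate (8) and sum over $k$, which (4) permits. The transport terms cancel, leaving
$$H_\theta(t)-H_\theta(s)=\int_s^t\sum_kD_k\ \ge0.\qquad∎\tag{10}$$

For $p\le p_c$ we use small powers instead. The following is proved in Appendix B.

**Proposition 3.** *Let $\kappa=\theta/(2-\theta)$ and suppose that $|a|+\kappa<1-\kappa^2$. Then*
$$H_\theta(t)\ge H_\theta(0)e^{-\theta\lambda_\theta t},\qquad \lambda_\theta=1-\kappa^2-\sqrt{(1-\kappa^2)^2-(|a|+\kappa)^2}.$$

### 3.2 Comparison with a linear rule

Let $p\ge p_c$, so that $a\ge0$. Define the window
$$I_t=\{k\in\mathbb Z:|k|\le \ell_0(t)\},\qquad \ell_0(t)=at+t^{2/3},$$
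and put $W(t)=\sum_{k\in I_t}|w_k|$.

We call a quantity *negligible* if it is $O(\exp(-t^{1/3}/K))$. By (3) with $s=t^{-1/3}/2$, the event $Y_t\le-\ell_0+2$ has negligible probability, even with polynomial weights. For the same reason, $\sum_{|k|\ge\ell_0-2}m_k^\theta$ is negligible for each fixed $\theta\in(0,1]$.

Let $L=12/b$ and $\ell=\ell_0+L+2$. Define
$$\varphi(y)=\begin{cases}y,&y\ge L,\\ Le^{y/L-1},&y\le L,\end{cases}\qquad u(t)=\frac{\mathbb E\,\varphi(\ell-Y_t)}{2\ell}.$$
Roughly, $u$ is the error of a voter whose probability of choosing $C_1$ rises linearly across the window. Since $\varphi(y)\ge y$,
$$u-E\ge\frac1{2\ell}\sum_k\{w_k^+\varphi(\ell-k)+w_k^-\varphi(\ell+k)\}\ge0,\tag{11}$$
where $w^\pm$ are the positive and negative parts of $w$.

**Proposition 4.** *Let $p\ge p_c$. For almost every large $t$,*
$$\dot u\le-\frac b\ell\,u-\frac{p-|\dot\ell-b|}{2\ell}\,W+\text{negligible}.\tag{12}$$

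*Proof.* Put $V=2\ell u$ and $y=\ell-Y_t$. Then $\dot V=\mathbb EG$, where
$$G=\dot\ell\,\varphi'(y)+\mathbb E_\xi\,\varphi(y-\xi)-\varphi(y)$$
and $\xi=\pm1$ has mean $p\sigma d_{\Delta_t}+b$. We estimate the expectation of $G-(\dot\ell-b)\varphi(y)/\ell$ on three events.

First let $\Delta_t\in I_t$. Here $\varphi$ is linear, and $G=\dot\ell-b-p\sigma d_{\Delta_t}$. By (2), the contribution is
$$\sum_{k\in I_t}\Big\{(\dot\ell-b)\frac k\ell w_k-p|w_k|\Big\}\le-(p-|\dot\ell-b|)W.$$

Next let $Y_t>\ell_0$ and $\sigma d_{\Delta_t}=1$. From $0\le\varphi''\le\varphi'/L$ we get
$$|\varphi(y+h)-\varphi(y)-h\varphi'(y)|\le\frac6L\varphi'(y)\qquad(|h|\le2).\tag{13}$$
Since $\dot\ell-v\to-2b$, it follows that $G\le-b\varphi'(y)$ for large $t$. Here $y<L+2$, so $\varphi(y)\le(L+2)\varphi'(y)\le\ell\varphi'(y)$. The contribution is therefore nonpositive.

In the remaining case, either $Y_t<-\ell_0$, or $Y_t>\ell_0$ and $\sigma d_{\Delta_t}\ne1$. By (2), the latter event has probability at most $2\sum_{k\notin I_t}m_k$. Both contributions are negligible.

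Adding the three contributions and substituting $V=2\ell u$ gives (12). ∎

The factor $p-|\dot\ell-b|$ is nonnegative for large $t$, because $0\le\dot\ell\le v$ and $b\le p$. It tends to $2\min(a,b)$.

## 4 Asymptotic behaviour

### 4.1 Three phases

**Theorem 1.** *In every equilibrium of the Poisson model, almost surely only finitely many copycats vote wrongly. Moreover:*

1. *If $p<p_c$, then $-t^{-1}\log E(t)\to1-\sqrt{1-a^2}$.*
2. *If $p=p_c$, then for large $t$,*
$$\exp\{-Kt^{1/3}(\log t)^{2/3}\}\le E(t)\le\exp\{-t^{1/3}/K\}.$$
3. *If $p>p_c$, then $t^\gamma E(t)\to A$ for some $A\in(0,\infty)$, where $\gamma=b/a$.*

*Proof. Upper bounds.* If $a<0$, comparison with the walk of drift $-a$ gives
$$E(t)\le\mathbb P(Y_t\le0)\le\inf_{s\ge0}e^{t(\cosh s+a\sinh s-1)}=e^{-(1-\sqrt{1-a^2})t}.$$

If $a=0$, then $\ell\sim t^{2/3}$. For small $\delta>0$, (12) bounds the derivative of $e^{\delta t^{1/3}}u$ above by an integrable function. So $e^{\delta t^{1/3}}u$ is bounded, and we use $E\le u$.

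If $a>0$, then $b/\ell=\gamma/t+O(t^{-4/3})$. The integrating factor of (12) is thus asymptotic to a constant times $t^\gamma$. Since $u\ge0$, we obtain
$$t^\gamma u(t)\to A\in[0,\infty),\qquad\int_1^\infty t^{\gamma-1}W(t)\,dt<\infty.\tag{14}$$

*Lower bounds.* We have $H_\theta(0)=2^{-\theta}\ge1/2$. Let $a\le0$ and let $\theta$ be small. By (4) and Hölder's inequality,
$$H_\theta(t)\le(9t)^{1-\theta}E(t)^\theta+\frac4\theta e^{-2\theta t}\qquad(t\ge1).$$
Since $\lambda_\theta\le1$, Proposition 3 gives
$$E(t)\ge(36t)^{-1/\theta}e^{-\lambda_\theta t}\quad\text{whenever }\theta t\ge\log(16/\theta).$$
If $a<0$, we let $t\to\infty$ and then $\theta\to0$, so that $\lambda_\theta\to1-\sqrt{1-a^2}$. If $a=0$, then $\lambda_\theta\le K\theta^2$, and we take $\theta=(t^{-1}\log t)^{1/3}$. This proves parts 1 and 2.

Let $a>0$ and $\theta=a/p=1/(1+\gamma)$. Hölder's inequality on $I_t$ gives $H_\theta\le|I_t|^{1-\theta}E^\theta+o(1)$. By Proposition 2, $H_\theta$ increases to a limit $H_\infty\ge1/2$. Hence
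$$0<(2a)^{-\gamma}H_\infty^{1/\theta}\le\liminf_{t\to\infty} t^\gamma E(t)\le\limsup_{t\to\infty} t^\gamma E(t)\le A<\infty.\tag{15}$$
This determines the exponent. In Appendix C we prove that $(2a)^{-\gamma}H_\infty^{1/\theta}=A$, which completes part 3.

*Finitely many errors.* In every phase, $E(t)$ is bounded by a negative power of $t$ for large $t$. Lemma 1 at the times $2^n$ and the Borel–Cantelli lemma show that almost surely $Y_t>pt$ for all large $t$. The expected number of wrong copycat votes cast while $Y_t>pt$ is at most $\int_0^\infty\sum_{|k|>pt}m_k\,dt$. This is finite by (4). ∎

### 4.2 Super-diffusion

Above $p_c$, the exponent $\gamma$ decreases from infinity to zero. It equals one at $p_s=1-1/(4q-1)$.

**Theorem 2.** *Consider any equilibrium of the Poisson model. If $p<p_s$, then $\mathbb EN_\infty<\infty$ and $\operatorname{Var}Y_t\sim t$. If $p\ge p_s$, then $\mathbb EN_\infty=\infty$ and, for large $t$,*
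$$t^{2-\gamma}/K\le\operatorname{Var}Y_t\le Kt^{2-\gamma}.$$

*Proof.* The claims about $\mathbb EN_\infty$ follow from (5) and Theorem 1.

The intensity $\zeta_s$ of $N$ is at most one and has mean $pE(s)$. Also, $N_s$ is at most the number of arrivals. Splitting according to whether that number exceeds $4s$, we get
$$\mathbb EN_t^2=\int_0^t\mathbb E[(2N_s+1)\zeta_s]\,ds\le K+\int_0^t(8s+1)E(s)\,ds.$$
This is $o(t)$ for $p<p_s$ and $O(t^{2-\gamma})$ for $p\ge p_s$. Since $\operatorname{Var}Y_t^*=t$, (5) gives the asymptotic equality and the upper bound.

For the lower bound, note that $\mathbb EY_t=(p+b+o(1))t$, while $\mathbb P(Y_t\le pt)\ge\sum_{k\in I_t}m_k\ge t^{-\gamma}/K$. ∎

For $q=1$ every voter is acting optimally, since an infallible voter has no use for the tally. In this case
$$p_c=\tfrac12,\qquad p_s=\tfrac23,\qquad\gamma=\frac{1-p}{2p-1}.$$
With proportional copycats, the case $q=1$ has no transition [4]. With rational copycats it has two.

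### 4.3 The proportional rule

Above $p_c$, the errors come from the rare races in which the lead is still inside the window. We can describe these races asymptotically.

**Theorem 3.** *Let $p>p_c$ and consider any equilibrium of the Poisson model. Put $\rho(t)=At^{-1-\gamma}/(2a)$.*

1. *For every $a'\in(0,a)$,*
$$\sum_{|k|\le a't}\big(|\mu_k(t)-\rho(t)|+|\nu_k(t)-\rho(t)|\big)=o(t^{-\gamma}).$$
*The probability that the wrong candidate leads is asymptotic to $At^{-\gamma}$.*

2. *For every bounded measurable subset $B$ of the cone $\{(\tau,x):|x|<a\tau\}$,*
$$\lim_{T\to\infty}\iint_B\Big(d_{\lfloor Tx\rfloor}(T\tau)-\frac{x}{a\tau}\Big)\,dx\,d\tau=0.$$

The proof is in Appendix C. Outside the window the copycats follow the leader, apart from an event of negligible probability. Indeed, if $k>\ell_0$ and $d_k\ne1$, then $\mu_k\le\nu_k$, and similarly for $k<-\ell_0$.

Inside the window, the locally averaged probability of a copycat vote for $C_1$ is $\frac12(1+\Delta_t/(at))$. Since $c_0+c_1\sim t$, this equals, to leading order,
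$$\frac{c_1-zt}{(c_0-zt)+(c_1-zt)},\qquad z=(1-p)q.$$
This is the proportional rule of [4], after the expected number of correct independent votes has been deducted from each candidate.

## 5 One voter per time step

We now let exactly one voter arrive at each step, as in [4]. A copycat who sees $t$ and $\Delta_t$ then knows both counts. Condition (2) determines the equilibrium recursively, up to the treatment of ties $w_k=0$.

**Theorem 4.** *In every equilibrium of the discrete-time model, almost surely only finitely many copycats vote wrongly. For large $t$,*
$$E(t)\le\begin{cases}(1-a^2)^{t/2},&p<p_c,\\ \exp(-t^{1/3}/K),&p=p_c,\\ Kt^{-\gamma},&p>p_c.\end{cases}$$
*Suppose in addition that $q<1$ and that ties are broken by a fair coin. Then $\mathbb P(Y_t\le0)=e^{-o(t)}$ for $p\ge p_c$, and $E(t)$ decays exponentially if and only if $p<p_c$.*

*Proof.* Estimates (3)–(5) and Lemma 1 hold as before, with sums in place of integrals. For $a<0$, Chernoff's bound gives $E(t)\le\mathbb P(Y_t\le0)\le(1-a^2)^{t/2}$.

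For $a\ge0$, repeat the proof of Proposition 4 with $\dot\ell=\ell(t+1)-\ell(t)$ and
$$G=\mathbb E_\xi\,\varphi(y+\dot\ell-\xi)-\varphi(y).$$
For large $t$ we have $|\dot\ell-\xi|\le2$. So the calculation in the window is unchanged, and (13) applies outside it. The result is
$$u(t+1)\le\Big(1-\frac b{\ell(t+1)}\Big)u(t)+\text{negligible}.$$
The upper bounds follow by iteration. The finiteness of the number of errors follows as in Theorem 1.

We prove $\mathbb P(Y_t\le0)=e^{-o(t)}$ in Appendix D. By Lemma 1, it excludes exponential decay of $E$. ∎

## 6 Concluding Remarks

Suppose that the order of the votes were visible. Each vote would then have conditional means differing by $2b$ in the two states, and the error would decay exponentially for all $p<1$. The transition found here is therefore caused by showing only the tally. It occurs exactly where majority followers begin to form permanent wrong cascades [5]. Rational copycats always escape from a wrong cascade. In the Poisson model with $p\ge p_s$, however, the expected number of mistakes they make is infinite.

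We have not determined the exponent in discrete time. There the two sums in (7) refer to different time steps, and the proof of Proposition 2 does not carry over. In the Poisson model, the logarithmic gap at $p_c$, the value of $A$ and the uniqueness of the equilibrium remain open. It would also be interesting to give the copycats private signals.

## Appendix A

We show that an equilibrium exists. In (1), put $d_k=\max(-1,\min(1,w_k/\varepsilon))$. This gives a differential equation in $\ell^1\times\ell^1$ with a locally Lipschitz right-hand side. Its solution is the law of the chain with the resulting rates, so it has total mass one and exists for all time.

The coordinates are Lipschitz in $t$, uniformly in $\varepsilon$. Along a subsequence $\varepsilon\to0$, each $\mu_k$ and $\nu_k$ converges locally uniformly, and each $d_k$ converges weak-$*$ in $L^\infty$. The limits satisfy the integrated form of (1). Bounded solutions of this linear system are unique, so the limits are the law generated by the limiting strategy.

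Near any time at which the limit $w_k$ is nonzero, the approximating strategies eventually equal $\operatorname{sgn}w_k$. Thus (2) holds after a change on a null set of times.

## Appendix B

We prove Proposition 3. The functions $m_k+\varepsilon e^{6t-|k|}$ also satisfy (6). We may work with them and let $\varepsilon\to0$ at the end, so we assume $m_k>0$. Write $\lambda=\lambda_\theta$.

We claim that for $x,y>0$ and $d,d'\in[-1,1]$,
$$\frac{1+pd-bd'}2\,xy^{\theta-1}+\frac{1-pd'+bd}2\,yx^{\theta-1}\ \ge\ \frac{1-\lambda+vd}2\,x^\theta+\frac{1-\lambda-vd'}2\,y^\theta.\tag{B1}$$
Both sides are affine in $(d,d')$, so it suffices to check $d,d'=\pm1$. Divide by $(xy)^{\theta/2}$ and put $z=(1-\theta/2)\log(y/x)$.

If $d'=-d$, the claim reads $(1+vd)\cosh z\ge(1+vd-\lambda)\cosh\kappa z$. This holds because $v\le1$, $\kappa<1$ and $\lambda\ge0$.

If $d'=d$, we replace $z$ by $dz$, and the claim reads
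$$\cosh\kappa z-\cosh z+a\sinh z-v\sinh\kappa z\le\lambda\cosh\kappa z.$$
We have $\cosh\kappa z-1\le\kappa^2(\cosh z-1)$ and $|\sinh\kappa z|\le\kappa|\sinh z|$. So the left side is at most
$$-(1-\kappa^2)(\cosh z-1)+(|a|+\kappa)|\sinh z|,$$
whose maximum is $\lambda$. This proves (B1).

Now multiply (6) by $\theta m_k^{\theta-1}$, integrate in time and sum over $k$. Apply (B1) to each edge, with $(x,y,d,d')=(m_k,m_{k+1},d_k,d_{k+1})$. The terms containing $vd_k$ cancel, and we obtain
$$H_\theta(t)-H_\theta(s)\ge-\theta\lambda\int_s^tH_\theta\qquad(s<t).$$
Since $H_\theta$ is continuous, $e^{\theta\lambda t}H_\theta(t)$ is nondecreasing.

## Appendix C

We complete Theorem 1 and prove Theorem 3. Let $p>p_c$ and $\theta=a/p$, so that $\theta(1+\gamma)=1$. We use (14), (15) and the following consequence of Lemma 1:
$$\mathbb P(Y_t\le pt)\le Kt^{-\gamma}.\tag{C1}$$
The main task is to prove
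$$H_\infty\ge(2a)^{1-\theta}A^\theta.\tag{C2}$$

**Step 1: preliminaries.** The function $\Psi(y,1)$ is continuous on $[0,\infty)$, vanishes only at $y=1$ and grows linearly. By homogeneity, for each $\varepsilon>0$,
$$|y^\theta-x^\theta|\le\varepsilon x^\theta+K_\varepsilon\Psi(y,x),\qquad|y-x|\le\varepsilon x+K_\varepsilon x^{1-\theta}\Psi(y,x).\tag{C3}$$
With (9), this gives for $j=k\pm1$ and almost every $t$
$$R_{jk}|\eta_j-\eta_k|\le\varepsilon\eta_k+K_\varepsilon D_k,\qquad R_{jk}|m_j-m_k|\le\varepsilon m_k+K_\varepsilon m_k^{1-\theta}D_k.\tag{C4}$$
These inequalities also hold where $m_k=0$, since the left sides then vanish.

Let
$$U_k=\sum_{j<k}\mu_j+\sum_{j\ge k}\nu_j$$
be the error of the threshold rule at $k$. Then $U_{k+1}-U_k=w_k$, and (1) and (2) give
$$\dot U_k=\tfrac12(w_k-w_{k-1})-\tfrac v2(|w_k|+|w_{k-1}|)-b(m_k+m_{k-1}).\tag{C5}$$
By (C1), $U_k\le Kt^{-\gamma}$ for $|k|\le pt$. Moreover, uniformly in $k\in I_t$,
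$$u\text{ and }U_k\text{ both lie in }[E,\ E+W+o(t^{-\gamma})].\tag{C6}$$
For $U_k$, this follows from $U_k-E=\sum_{j<k}w_j^++\sum_{j\ge k}w_j^-$. For $u$, the window contributes at most $E+W$. The range $\ell_0<Y_t\le pt$ contributes $O(t^{-1-\gamma})$ by (C1), and the rest is negligible.

By (14) and (C6),
$$\int_T^{9T}\big(W+|E-At^{-\gamma}|\big)\,dt=o(T^{1-\gamma}).\tag{C7}$$

**Step 2: neighbouring values of $m_k$ are close.** We show that
$$\int_T^{8T}\sum_k|m_k-m_{k-1}|\,dt=o(T^{1-\gamma}).\tag{C8}$$
By (C5),
$$\dot w_k=-b(m_{k+1}-m_{k-1})+O(|w_{k-1}|+|w_k|+|w_{k+1}|).$$
Integrate over $[t,t+h]$, where $0<h\le1$. Take absolute values and sum over $|k|\le\ell_0(t)-1$. By (1) and (C1), $\sum_{k\in I_t}|\dot m_k|\le Kt^{-\gamma}$ on this time interval. The values of $m$ at the remaining sites are negligible. Therefore
$$\sum_k|m_{k+1}(t)-m_{k-1}(t)|\le Kht^{-\gamma}+\frac Kh\Big(W(t)+W(t+h)+\int_t^{t+h}W\Big)+\text{negligible}.$$
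By (C7), and since $h$ is arbitrary, the integral of the left side over $[T,8T]$ is $o(T^{1-\gamma})$.

By (7), each $k$ has a neighbour $j$ with $R_{jk}\ge(1-p)/2$. Applying (C4) to this neighbour gives
$$|m_k-m_{k-1}|\le|m_{k+1}-m_{k-1}|+K\varepsilon m_k+K_\varepsilon E^{1-\theta}D_k.$$
We sum over $k$ and integrate. Since $H_\infty<\infty$, (10) shows that the last term contributes $O(T^{-\gamma(1-\theta)})=O(T^{1-\gamma-\theta})$. Letting $T\to\infty$ and then $\varepsilon\to0$ proves (C8).

**Step 3: pairing the two equations.** Let $M=\sum_k\eta_kU_k$. By (8),
$$\dot M=\sum_kD_kU_k+\sum_k\eta_k\big(R_{k,k+1}w_k-R_{k,k-1}w_{k-1}+\dot U_k\big).$$
Insert (C5) and collect the terms containing $w_j$. Put $(i,i')=(j,j+1)$ if $w_j\ge0$, and $(i,i')=(j+1,j)$ otherwise. These terms equal
$$|w_j|(\alpha\eta_i-\alpha'\eta_{i'}),\qquad\alpha=R_{ii'}+\tfrac{1-v}2,\quad\alpha'=R_{i'i}+\tfrac{1+v}2.$$
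Now $R_{j,j+1}-R_{j+1,j}=a(d_j+d_{j+1})/2$, so $\alpha'-\alpha\ge v-a=2b$. Also $\alpha\le2R_{ii'}$. By (C4) with $\varepsilon=b$,
$$\alpha\eta_i-\alpha'\eta_{i'}\le2R_{ii'}|\eta_i-\eta_{i'}|-2b\eta_{i'}\le KD_{i'}.$$
Since $|w_j|\le U_j+U_{j+1}$, we conclude that
$$\dot M\le-b\sum_k\eta_k(m_k+m_{k-1})+K\sum_kD_k(U_{k-1}+U_k+U_{k+1}).\tag{C9}$$

The integral of the last sum over $[T,8T]$ is $o(T^{-\gamma})$. Indeed, the part with $|k|\le pt-1$ is at most $KT^{-\gamma}(H_\infty-H_\theta(T))$. For the other part, use $U\le1$ and $D_k\le\dot\eta_k+2\eta_k$. For fixed $k$, the times with $|k|>pt-1$ form an interval, on which $\eta_k\le Ke^{-|k|/K}$ by (4). So this part is exponentially small in $T$.

**Step 4: proof of (C2).** By (C7), we can choose $t_1\in[T,2T]$ and $t_2\in[4T,8T]$ with $W(t_i)=o(T^{-\gamma})$. By (14) and (C6),
$$M(t_i)=H_\infty At_i^{-\gamma}+o(T^{-\gamma}).$$
Put $Z=\sum_{k\in I_t}\min(m_k,m_{k-1})$. Hölder's inequality gives
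$$\sum_k\eta_k(m_k+m_{k-1})\ge2|I_t|^{-\theta}Z^{1+\theta}.$$
We have $Z\le Kt^{-\gamma}$. By (C7) and (C8), we also have $\int_T^{8T}|Z-At^{-\gamma}|\,dt=o(T^{1-\gamma})$. Integrating (C9) from $t_1$ to $t_2$ therefore yields
$$H_\infty A\,(t_1^{-\gamma}-t_2^{-\gamma})\ge2b(2a)^{-\theta}A^{1+\theta}\int_{t_1}^{t_2}t^{-1-\gamma}\,dt-o(T^{-\gamma}).$$
Since $b/\gamma=a$, $A>0$ and $t_2\ge2t_1$, this proves (C2). By (15), equality holds in (C2) and $t^\gamma E(t)\to A$.

**Step 5: the distribution of the lead.** Put $x_k=m_k/\rho(t)$. By Step 4, the averages of $x_k$ and of $x_k^\theta$ over $I_t$ both tend to one. Hence the average of $\Psi(x_k,1)$ tends to zero, and (C3) gives
$$\sum_{k\in I_t}|m_k-\rho(t)|=o(t^{-\gamma}).$$
We now also know that $u-E=o(t^{-\gamma})$. By (11), for $0<a'<a$,
$$\sum_{k\le a't}w_k^++\sum_{k\ge-a't}w_k^-=o(t^{-\gamma}).$$
These two estimates prove the first formula of Theorem 3. They also give, uniformly for $|k|\le a't$,
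$$F_k(t):=\sum_{j<k}\mu_j=\rho(t)(k+at)+o(t^{-\gamma}),\tag{C10}$$
and the reflected formula for $\nu$. Taking $k=0$, we get $\mathbb P(Y_t<0)\sim2at\rho(t)=At^{-\gamma}$.

**Step 6: the strategy.** By (1),
$$\dot F_k=\tfrac12(\mu_k-\mu_{k-1})-\tfrac12\{(pd_k+b)\mu_k+(pd_{k-1}+b)\mu_{k-1}\}.$$
Let $\psi$ be smooth with compact support in the cone $|x|<a\tau$. Multiply by $T^{\gamma-1}\psi(t/T,k/T)$, sum over $k$ and integrate over $t$. On the left, integrate by parts and use (C10). On the right, replace $\mu_k$ by $\rho(t)$, using Step 5. We obtain
$$\iint\psi\,\partial_\tau\{\rho(\tau)(x+a\tau)\}\,dx\,d\tau=-\iint\psi\,\rho(\tau)\{p\,d_{\lfloor Tx\rfloor}(T\tau)+b\}\,dx\,d\tau+o(1).$$
Since $1+\gamma=p/a$ and $\gamma a=b$,
$$\partial_\tau\{\rho(\tau)(x+a\tau)\}=-\rho(\tau)\Big\{p\,\frac x{a\tau}+b\Big\}.$$
Thus $d_{\lfloor Tx\rfloor}(T\tau)-x/(a\tau)$ tends to zero in the sense of distributions on the cone. It is bounded there, so it also tends to zero against every integrable function. This completes the proof of Theorem 3.

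## Appendix D

We consider the discrete-time model with $a\ge0$, $q<1$ and fair tie-breaking. Every step goes in either direction with probability at least $e^{-\beta}:=(1-v)/2>0$. By symmetry, $\nu_k=\mu_{-k}$. Put
$$g(t)=\mathbb P(\sigma=1,\Delta_t\le0)=\mathbb P(\sigma=-1,\Delta_t\ge0).$$
Then $E\le2g$, $\nu_k\le g$ for $k\ge0$, and $g(t+1)\ge e^{-\beta}g(t)$. We must show that $g(t)=e^{-o(t)}$.

The sequence $f(n)=\sup_t\log\{g(t)/g(t+n)\}$ is subadditive and at most $\beta n$. Hence $\lambda=\lim f(n)/n=\inf f(n)/n$ exists. It suffices to exclude $\lambda>0$.

Suppose that $\lambda>0$. Choose $t_n$ with $\log\{g(t_n)/g(t_n+n)\}\ge\lambda n-1$. For $0\le s\le n$,
$$\lambda n-1-f(n-s)\le\log\{g(t_n)/g(t_n+s)\}\le f(s).$$
From now on we measure time from $t_n$. Then
$$g(s)=g(0)e^{-\lambda s+o(n)}\quad\text{uniformly for }0\le s\le n.\tag{D1}$$
Fix a small $\delta>0$. Let $Q$ be the set of points $(s,k)$ of admissible parity with $s\le n$ and $\delta n\le k\le vs-\delta n$.

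*We first show that $d=1$ throughout $Q$ for large $n$.* Let $r=\lceil\varepsilon n\rceil$, where $\varepsilon>0$ satisfies $5\varepsilon<\delta$ and $3\beta\varepsilon<\lambda\delta$. Given $(s,k)\in Q$, put $s_0=s-4r-\lceil k/v\rceil\ge0$. By (D1), the event
$$\{\sigma=1,\ \Delta_{s_0}\le0<\Delta_{s_0+r}\}$$
has probability at least $g(s_0)-g(s_0+r)\ge g(s_0)/2$. On this event, $0<\Delta_{s_0+r}\le r$.

The probability that any copycat errs between times $s_0+r$ and $n$ is at most $\sum_{j=s_0+r}^n2g(j)=o(g(s_0))$. The increment of $Y^*$ over the next $\lceil k/v\rceil$ steps is independent of the past. It is within $r$ of its mean with probability $1-o(1)$. So
$$\mathbb P(\sigma=1,\ |\Delta_{s-3r}-k|\le3r)\ge g(s_0)/4.$$
We prescribe the last $3r$ steps so that they end at $k$. Since $s-s_0\ge\delta n$, (D1) gives
$$\mu_k(s)\ge e^{-3\beta r}g(s_0)/4>g(s)\ge\nu_k(s).$$
These estimates are uniform on $Q$. Hence $d=1$ there.

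*We now show that a wrong lead can stay in $Q$.* Let $r'=\lceil\delta n\rceil$ and $J=\lceil6/v\rceil$, and assume $J\delta<1$. The event $\{\sigma=-1,\ \Delta_0\ge0>\Delta_{r'}\}$ has probability at least $g(0)/2$, and on it $-r'\le\Delta_{r'}<0$. With conditional probability at least $e^{-\beta Jr'}$, the lead then reaches $3r'$ or $3r'+1$ at time $Jr'$.

While it remains in $Q$, the lead is a random walk with drift $a\in[0,v)$. With probability $1-o(1)$, such a walk stays within $r'$ of its mean until time $n$. In that case it remains in $Q$, and $\Delta_n>0$. Therefore
$$g(n)\ge g(0)e^{-\beta Jr'}/4.$$
Comparing with (D1), we get $\lambda\le\beta J\delta$. Since $\delta$ can be arbitrarily small, this contradicts $\lambda>0$.
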